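# Prediction Across Gaps in Spatial Point Processes: Sharp Limits of Conformal Intensity Intervals and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal intensity interval is computed by refitting a spatial model to each candidate count, and it is expected to widen where data are missing. In this paper, we determine whether it widens soon enough. For the regularized Poisson spline model of Osama, Zachariah and Stoica in one dimension, we prove that the worst-case coverage in a gap is asymptotically at least nominal for short gaps, zero for intermediate gaps and one for long gaps. The transitions occur at lengths $\kappa^{1/4}$ and $\kappa^{1/3}$, where $\kappa$ is the effective regularization strength. Giving the candidate a larger weight in the refit removes the failure, and the critical weight is of the order of the number of missing regions. For bounded convex models, this remedy has a finite-sample guarantee in every dimension.

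## 1 Introduction

Records of trees, crimes and other spatial events often omit whole stretches of the study area. Osama, Zachariah and Stoica [1] proposed predictive intervals for such data, combining an $\ell_1$-regularized Poisson spline model with full conformal prediction [2, 3]. In their experiments the intervals grow inside contiguous gaps, because the model can bend toward a candidate count when no nearby observations resist. Their coverage guarantee, however, requires the target to be exchangeable with the observations, and a target surrounded by missing regions is not.

Existing approaches to non-exchangeable spatial data rely on other information. Reweighting the calibration scores requires overlap between observed and target locations [4], and local calibration requires observations near the target [5]. Recent split conformal methods use a known sampling design [6] or a correct covariance model [7]. For time series, a jackknife that leaves out windows is valid under stability and dependence conditions [8]. The response of a refitted model to the candidate has also been linked to epistemic uncertainty [9]. To our knowledge, no earlier result determines when this response suffices for coverage inside a gap.

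In this paper, we ask how long a gap the interval of [1] can bridge. We obtain the following results, where the positive statements allow an arbitrarily small fixed margin:

- coverage is retained for gaps much shorter than $\kappa^{1/4}$, under arbitrary spatial dependence and without assuming stability;
- beyond this length coverage can tend to zero, and widening restores it only at length $\kappa^{1/3}$, which exceeds the whole domain for the tuning used in [1];
- weighting the candidate slightly more than in proportion to the gap size protects all gap lengths, while no weight of smaller order does;
- for any convex penalty with bounded log-means, a proportional weight gives finite-sample coverage for gaps of any shape in any dimension.

Thus the unmodified interval widens too late, and changing one weight in the refit corrects it.

*Notations:* $a\ll b$ means $a/b\to0$ as the number of regions grows. The unit point mass at $i$ is $\delta_i$, and $|\nu|$ is the total variation of a signed measure $\nu$.

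## 2 Problem formulation

A one-dimensional domain is divided into $R$ regions of unit length, centred at $1,\dots,R$. One realization of a point process gives counts $y_1,\dots,y_R\in\{0,\dots,Y\}$, which may be arbitrarily dependent. A target region $r$ is drawn uniformly and independently of the counts. For an integer $h\ge1$, the regions in the gap

$$G=\{i:|i-r|<h\}$$

are missing. The remaining regions form the observed set $S$, of size $n$.

From the observed counts we form a set $\Lambda\subseteq\{0,\dots,Y\}$ and ask whether

$$\Pr\{y_r\in\Lambda\}\ge 1-\alpha. \tag{1}$$

For $h=1$ this is the ordinary conformal guarantee. The location of the gap is random, so failure cannot be arranged merely by hiding an anomaly in a known place. Our goal is to find how (1) depends on $h$.

## 3 Inference method

We first define the interval, with an additional weight on the candidate. We then determine its coverage and use the result to choose the weight.

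### 3.1 Conformal intervals with a weighted candidate

For each candidate $\tilde y\in\{0,\dots,Y\}$, set $\tilde y_r=\tilde y$ and $\tilde y_i=y_i$ for $i\in S$. A model is fitted to these data with weights $\omega_r=W\ge1$ and $\omega_i=1$ for $i\in S$. Let $\mu_i$ be the fitted means and $e_i=\tilde y_i-\mu_i$ the residuals.

Let $q$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of the values $|e_i|$, $i\in S$, with $q=\infty$ if this rank exceeds $n$. Both $e_r$ and $q$ depend on $\tilde y$. Define

$$\Lambda=\{\tilde y:\ |e_r|\le q+\epsilon\}. \tag{2}$$

The choice $W=1$, $\epsilon=0$ gives the interval of [1] at nominal coverage $1-\alpha$. A small margin $\epsilon>0$ is customary in perturbation analyses of conformal methods [8, 10]. Our negative results also hold for $\epsilon=0$.

### 3.2 Spatial model and learning criterion

The mean in region $i$ is $\mu_i=\exp\eta(i)$, where

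$$\eta(x)=\sum_{k=1}^R\theta_k\phi_k(x),\qquad \phi_k(x)=B\Big(\frac{x-k}{M}\Big),$$

and $B$ is the cubic B-spline with peak value one. The one-dimensional experiments of [1] use splines whose support covers the domain. We take $M/R\ge1$ fixed, so that only the central piece

$$B(t)=1-\tfrac32t^2+\tfrac34|t|^3\in[\tfrac14,1],\qquad |t|\le1,$$

is used. The parameters minimize

$$\sum_{i\in S\cup\{r\}}\omega_i\big(\mu_i-\tilde y_i\eta(i)\big)+\sum_{k=1}^Rp_k|\theta_k|,\qquad p_k=(n+1)^{1/2-\gamma}\Big(\sum_{i\in S\cup\{r\}}\phi_k(i)^2\Big)^{1/2}. \tag{3}$$

For $W=1$, this is $n+1$ times the criterion of [1], including its data-dependent regularization weights. A minimizer exists, and the fitted means on $S\cup\{r\}$ are unique. We allow $\gamma\in(0,4)$, which contains the range $(0,\frac12)$ used in [1], and write

$$\kappa=R^{4-\gamma},\qquad \ell_0=\lceil\kappa^{1/4}\rceil .$$

A superscript $0$ denotes the fit to all $R$ true counts with unit weights. This fit does not depend on $r$. Let $q^0(t)$ be the $\lceil tR\rceil$-th smallest of its absolute residuals.

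### 3.3 Coverage across a gap

For short gaps we assume that events are not too sparse. For some fixed $\beta>0$,

$$\text{every }\ell_0\text{ consecutive regions include at least }\beta\ell_0\text{ with }y_i\ge1. \tag{D}$$

For intermediate gaps we use an *alternating process*. Fix laws $F_1,F_2$ on $\{0,\dots,Y\}$ with means $a_1,a_2>0$. The counts are independent, and their law alternates between $F_1$ and $F_2$ in runs of $h$ regions, with any offset. Fix a number $q_*$ such that

$$\tfrac12F_1\{y:|y-a_1|\le q_*\}+\tfrac12F_2\{y:|y-a_2|\le q_*\}>1-\alpha. \tag{4}$$

**Theorem 1.** *Fix $Y$, $\gamma$, $M/R$, $\alpha\in(0,1)$ and $\epsilon\ge0$. Let $R\to\infty$ with $h\ll R$.*

**(a) Short gaps.** *Suppose that $h\ll\kappa^{1/4}$, $W\ll R$, $\epsilon>0$, and (D) holds with probability tending to one. Then*

$$\boxed{\liminf\ \Pr\{y_r\in\Lambda\}\ge1-\alpha.}$$

*If also $W\ll\kappa^{1/4}$, then for every $\tau\in(0,\alpha)$, with probability tending to one,*

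$$\Lambda\subseteq\{\tilde y:|\tilde y-\mu^0_r|\le q^0(1-\alpha+\tau)+\epsilon+\tau\}. \tag{5}$$

**(b) Intermediate gaps.** *Suppose that $\kappa^{1/4}\ll h\ll(\kappa/W)^{1/3}$ and the counts follow the alternating process. Let $a=a_2$ if $r$ lies in a run of $F_1$, and $a=a_1$ otherwise. With probability tending to one,*

$$\boxed{\Lambda\subseteq\{\tilde y:|\tilde y-a|\le q_*+\epsilon\}.}$$

*In particular, if $F_1,F_2$ are the point masses at $1$ and $2$ and $\epsilon<1$, the coverage tends to zero.*

**(c) Long gaps.** *Suppose that $h\ge2$, $h\gg(\kappa/W)^{1/3}$ and $\epsilon>0$. For any counts, with probability tending to one,*

$$\boxed{\Lambda=\{0,\dots,Y\}.}$$

We prove the theorem in Section 3.3.1, with two local estimates deferred to the Appendix.

The thresholds have a simple interpretation. Moving $\eta$ by a constant inside the gap costs a penalty of order $\kappa/h^3$. The missing observations could have paid a price of order $h$ for this movement, whereas the candidate can pay only a price of order $W$. The interval fails when

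$$W\ll\kappa/h^3\ll h.$$

For $W=1$ and $\gamma\le1$, regime (c) is never reached. The critical gap length for the method of [1] is therefore $R^{1-\gamma/4}$, which is about $R^{7/8}$ for their choice $\gamma=0.499$. This asymptotic conclusion is compatible with the widening they observe at $R=20$.

#### 3.3.1 Proof of Theorem 1

Throughout, $R$ is sufficiently large. The positive constants $c,C$ depend only on the quantities held fixed.

**Optimality conditions.** Suppose $W\le R$. Comparing (3) with its value at $\theta=0$, and using $\exp(z)-yz\ge\frac12\exp(z)-C$, gives

$$\sum_i\omega_i\mu_i+\sum_kp_k|\theta_k|\le CR. \tag{6}$$

For any $W$, the optimality conditions are

$$|U_k|\le p_k,\qquad U_k\theta_k=p_k|\theta_k|,\qquad\text{where } U_k=\sum_i\omega_ie_i\phi_k(i). \tag{7}$$

Define the dual function

$$u(x)=\frac{M^3}{9}\sum_i\omega_ie_iB\Big(\frac{x-i}{M}\Big).$$

On $[1,R]$, it equals $\frac1{12}\sum_i\omega_ie_i|x-i|^3$ plus a quadratic polynomial. Since $(|x|^3)''''=12\delta_0$, we have on $(1,R)$

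$$u''''=\sum_i\omega_ie_i\delta_i,\qquad \nu:=\eta''''=9M^{-3}\sum_k\theta_k\delta_k.$$

The numbers $M^3p_k$ lie between $c\kappa$ and $C\kappa$. Hence (7) gives a constant $c_0>0$ such that

$$|u(k)|\le C\kappa\quad(k=1,\dots,R),\qquad u\,d\nu\ge c_0\kappa\,d|\nu|. \tag{8}$$

**Two local estimates.** A *core* $I_0$ is either the interval $[r-h,r+h]$ or a single observed point. Let $I_s$ be the set of points within distance $s$ of the core, and put $D=R/\ln R$. The core is *$s$-clear* if every integer in $I_{s+2D}\setminus I_0$ belongs to $S$. The following lemmas are deterministic and hold for every candidate.

**Lemma 1.** *Assume (D), $h\le\ell_0$ and $W\le R$. If $[r-h,r+h]$ is $\ell_0$-clear, then*

$$|\eta|+\ell_0|\eta'|\le C(1+W/\ell_0)\quad\text{on }[r-\ell_0,r+\ell_0].$$

**Lemma 2.** *Assume (D), $L\gg\ell_0$ and $W\le L$, and fix $a>0$. Consider an $L$-clear core with centre $z$ and half-length $h'\in\{0,h\}$. Suppose a cubic spline $\tilde u$ satisfies*

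$$|\tilde u-u|\le c_0\kappa/2,\qquad \tilde u''''=-\sum_{i\in S}(\mu_i-a)\delta_i$$

*in the interior of $I_L$. Then $|\eta(z)-\ln a|\le C\kappa(h'+L)^3/L^7$.*

**Part (a).** With probability tending to one, (D) holds and the core around $r$ is $\ell_0$-clear. We work on this event. Lemma 1 also applies to $\eta^0$, which is the case $h=W=1$, $\tilde y=y_r$.

Since $\phi_k\in[\frac14,1]$ and at most $2h$ regions are missing, $|p_k-p_k^0|\le C(h/R)p_k$. By (6) and (7),

$$\sum_k(U_k-U^0_k)(\theta_k-\theta_k^0)\ge\sum_k(p_k-p_k^0)(|\theta_k|-|\theta^0_k|)\ge-Ch.$$

With $\Delta_i=\eta(i)-\eta^0(i)$, this rearranges to

$$\sum_{i\in S}(\mu_i-\mu_i^0)\Delta_i\le We_r\Delta_r-\sum_{i\in G}e_i^0\Delta_i+Ch. \tag{9}$$

Because $\eta^0(r)$ is bounded, $(\tilde y-\exp z)(z-\eta^0(r))\le C$ for every real $z$. Thus $e_r\Delta_r\le C$. Lemma 1 bounds the absolute value of the sum over $G$ by $Ch(1+W/\ell_0)$. Therefore

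$$\sum_{i\in S}\frac{(\mu_i-\mu^0_i)^2}{\mu_i+\mu_i^0}\le\sum_{i\in S}(\mu_i-\mu_i^0)\Delta_i\le C(h+W). \tag{10}$$

By Cauchy–Schwarz and (6),

$$\sum_{i\in S}|\mu_i-\mu_i^0|\le C\sqrt{R(h+W)}=o(R).$$

Fix a small $\tau>0$. All but $o(R)$ regions are observed and satisfy $|e_i-e_i^0|\le\tau$. Consequently, for every candidate,

$$q^0(1-\alpha-\tau)-\tau\le q\le q^0(1-\alpha+\tau)+\tau. \tag{11}$$

Suppose first that $W\ll\ell_0$. By Lemma 1, $\exp\eta$ and $\exp\eta^0$ are bounded and $C/\ell_0$-Lipschitz on $[r-\ell_0,r+\ell_0]$. If $|\mu_r-\mu_r^0|>\tau$, then at least $c\tau\ell_0-2h$ observed regions each contribute at least $c\tau^2$ to (10). This contradicts $h+W\ll\ell_0$. Hence

$$|\mu_r-\mu^0_r|\le\tau, \tag{12}$$

which together with (11) proves (5).

For general $W\ll R$, let a superscript $1$ denote the fit with the same data and candidate weight one. The two fits have identical $p_k$, so the calculation leading to (9) gives

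$$0\le(We_r-e_r^1)\big(\eta(r)-\eta^1(r)\big).$$

If $|e_r|>|e^1_r|$, the first factor has the sign of $e_r$ and the second has the opposite sign. This is impossible, so $|e_r|\le|e_r^1|$.

For $\tilde y=y_r$, applying (12) to the unit-weight fit now gives $|e_r|\le|e_r^0|+\tau$. Take $2\tau\le\epsilon$. By (11), the true count is accepted whenever $|e_r^0|\le q^0(1-\alpha-\tau)$. As $r$ is uniform, this last event has probability at least $1-\alpha-\tau$. Letting $\tau\downarrow0$ proves (a).

**Part (b).** Since $\kappa\ll h^4$ and $h^3\ll\kappa$, we can choose $L$ such that

$$\kappa h^3\ll L^7\ll\min(h^7,\kappa^2). \tag{13}$$

Then $W\ll\ell_0\ll L\ll h$. By Hoeffding's inequality and a union bound, (D) holds for some $\beta>0$ with probability tending to one.

Write $\xi_i=y_i-\mathbb E y_i$. For a core with centre $z$, define

$$Z(x)=\frac16\sum_{i\in S\cap I_L,\ i\ge z}\xi_i(x-i)_+^3+\frac16\sum_{i\in S\cap I_L,\ i<z}\xi_i(i-x)_+^3.$$

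Then $Z''''=\sum_{i\in S\cap I_L}\xi_i\delta_i$. By summation by parts, $\sup_{I_L}|Z|$ is at most $L^3$ times the largest absolute partial sum of the $\xi_i$, taken outward from the core on either side. Kolmogorov's maximal inequality gives

$$\Pr\Big\{\sup_{I_L}|Z|>c_0\kappa/4\ \Big|\ r\Big\}\le CL^7/\kappa^2\to0.$$

Call a core *good* if it is $L$-clear, all observed counts in $I_L$ have the same law, and $\sup_{I_L}|Z|\le c_0\kappa/4$. This property does not depend on the candidate.

The expected number of observed points whose singleton cores are not good is

$$O\big(h+D+RL/h+RL^7/\kappa^2\big)=o(R).$$

At a good point $j$, Lemma 2 with $\tilde u=u-Z$ gives $|\mu_j-\mathbb Ey_j|\le C\kappa/L^4=o(1)$. By (4) and the law of large numbers, with probability tending to one,

$$q\le q_*+o(1)\quad\text{for all candidates simultaneously}. \tag{14}$$

Now consider the core $[r-h,r+h]$. Unless $r$ lies within $L+1$ of the end of a run, which has probability $O(L/h)$, both flanks of the gap lie in runs with mean $a$. This core is therefore good with probability tending to one.

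If $\tilde y\in\Lambda$, then $|e_r|\le C$ by (14). Hence $W|e_r||x-r|^3\le CWh^3\ll\kappa$ on $I_L$. Lemma 2 applies with

$$\tilde u=u-Z-\tfrac1{12}We_r|x-r|^3$$

and gives $|\eta(r)-\ln a|\le C\kappa h^3/L^7=o(1)$. Every accepted candidate thus satisfies $|\tilde y-a|\le q_*+\epsilon+o(1)$. There are finitely many possible pairs $(\tilde y,a)$, so the $o(1)$ term can be dropped. For point masses, take $q_*=0$. This proves (b).

**Part (c).** With probability tending to one, $[r-h,r+h]\subset[1,R]$. Put $d=\lfloor h/2\rfloor\ge h/3$. For $i\in S$, the function $|x-i|^3$ is a cubic polynomial on this interval, so its fourth difference vanishes. Only the candidate contributes to

$$u(r-2d)-4u(r-d)+6u(r)-4u(r+d)+u(r+2d)=\tfrac23d^3We_r.$$

By (8), $|e_r|\le C\kappa/(Wh^3)\to0$ for every candidate. All candidates are eventually accepted. ∎

### 3.4 Choice of the candidate weight

Theorem 1 identifies the weight that removes the intermediate regime.

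**Corollary.** *Let $Y\ge2$, $0<\epsilon<1$ and $W=\max(1,\lambda h)$, where $\lambda\le\ln R$ depends only on $R$.*

- *If $\lambda\to\infty$, then $\liminf\Pr\{y_r\in\Lambda\}\ge1-\alpha$ for every sequence $h\ll R$ and all counts satisfying (D) with probability tending to one.*
- *If $\lambda\to0$, there are a sequence $h\ll R$ and counts satisfying (D) for which the coverage tends to zero.*

*Proof.* Let $\lambda\to\infty$. Every subsequence has a further subsequence on which $h/\kappa^{1/4}$ either tends to zero or stays bounded away from zero. Part (a) applies in the first case and part (c) in the second.

If $\lambda\to0$, take $h=\lceil t\kappa^{1/4}\rceil$, where $t\to\infty$ so slowly that $t\le\ln R$ and $\lambda t^4\to0$. Then part (b) applies. ∎

By (5), the weight causes no asymptotic widening in gaps with $\lambda h\ll\kappa^{1/4}$.

The remedy extends beyond splines on a line. Let the $R$ regions lie in any dimension. Replace (3) by

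$$\min_{\eta\in\mathcal C}\ \sum_{i\in S\cup\{r\}}\omega_i\big(\exp\eta_i-\tilde y_i\eta_i\big)+\Omega(\eta), \tag{15}$$

where $\mathcal C\subseteq[-H,H]^R$ is nonempty, compact and convex, and $\Omega$ is convex and continuous. Neither may depend on the target, the gap or the candidate. An example is any spline basis with fixed $\ell_1$ weights and bounded log-means.

The target remains uniform. Its gap may now be any set $G\ni r$ of at most $m$ regions, and may depend on the counts.

**Theorem 2.** *Let $\epsilon>0$, $K=\max(Y,\exp H)$ and $\Gamma=8HK^2/\epsilon^2$. If $W\ge\Gamma m$, then for every vector of counts*

$$\boxed{\Pr\{y_r\in\Lambda\}\ge1-\alpha-\frac{m+\Gamma(W+m)}{R}.}$$

With $W$ proportional to $m$, the coverage loss is of the order of the missing fraction $m/R$. Section 4.2 shows that this order of weight is necessary.

#### 3.4.1 Proof of Theorem 2

Let $\eta^0$ be the complete-data solution of (15) with unit weights, and let $\Delta=\eta-\eta^0$. Adding the variational inequalities of the two problems cancels $\Omega$ and gives (9) without its last term. All residuals are bounded by $K$. Moreover, $|\Delta_i|\le2H$ and $|\mu_i-\mu_i^0|\le K|\Delta_i|$. Hence

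$$K^{-1}\sum_{i\in S}(\mu_i-\mu_i^0)^2\le We_r\Delta_r+2HKm. \tag{16}$$

Take $\tilde y=y_r$. If $|e_r|>|e^0_r|+\epsilon/2$, then $e_r$ and $\Delta_r$ have opposite signs and $e_r\Delta_r<-\epsilon^2/(4K)$. The right side of (16) would then be negative. Thus $|e_r|\le|e_r^0|+\epsilon/2$.

Inequality (16) also gives $\sum_S(\mu_i-\mu^0_i)^2\le2HK^2(W+m)$. So at most $\Gamma(W+m)$ observed regions have $|e_i-e_i^0|>\epsilon/2$.

If $y_r\notin\Lambda$, at least $(1-\alpha)R-m$ observed regions satisfy $|e_i|<|e_r|-\epsilon$. Therefore at least

$$k=(1-\alpha)R-m-\Gamma(W+m)$$

regions satisfy $|e_i^0|<|e_r^0|$. The vector $e^0$ does not depend on $r$, so this can occur for at most $R-k$ targets. ∎

## 4 Worked examples

The following examples are analytical and involve no simulation.

### 4.1 Poisson counts with a missing stretch

Let $F_1$ and $F_2$ be Poisson laws with means $10$ and $40$, censored at $Y=100$. Take $\alpha=0.2$, $W=1$, $\gamma<\frac12$ and $\epsilon\le\frac14$. With $q_*=6.5$, the left side of (4) is approximately $0.83$.

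Suppose $R^{1-\gamma/4}\ll h\ll R$. By Theorem 1(b), with probability tending to one, $\Lambda\subseteq\{4,\dots,16\}$ when the true intensity is $40$, and $\Lambda\subseteq\{34,\dots,46\}$ when it is $10$. The nominal $80\%$ interval has limiting coverage below $10^{-4}$.

Taking $F_1=F_2$ in the theorem shows that, for a homogeneous process, the interval reflects only the count noise and does not widen in such a gap.

### 4.2 Block models in any dimension

Partition the regions into blocks of size $2m\le\alpha R$. In (15), let $\Omega=0$ and $H\ge\ln3$, and let $\mathcal C$ consist of the vectors in $[-H,H]^R$ that are constant on blocks. In each block, half of the counts equal $1$ and the other half equal $3$. The gap is the half containing $r$.

All residuals outside the target's block have absolute value one, so $q\le1$. For the true candidate, the fitted mean in the target's block is a weighted average, and $|e_r|=2m/(m+W)$. The coverage is therefore exactly zero whenever

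$$W<m\,\frac{1-\epsilon}{1+\epsilon}.$$

## 5 Conclusion

We have located the gap length at which a conformal intensity interval loses coverage and the larger length at which it widens enough to recover. The two differ because one candidate count stands in for many missing observations. Weighting the candidate according to the size of the gap restores coverage.

The sharp thresholds are proved for wide cubic splines in one dimension. We have not determined the limiting coverage at the thresholds themselves, or the thresholds for planar splines. The guarantee for the remedy holds in every dimension under the conditions of Theorem 2.

## Appendix

The estimates below use a cutoff and an iteration of Caccioppoli type, a classical device in elliptic regularity [11]. The fourth-order structure is that of locally adaptive regression splines and trend filtering [12, 13].

Assume (D). Fix $b\in\mathbb R$, and write

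$$v=\eta-b,\qquad S_+=\{i\in S:y_i\ge1\},\qquad \psi(z)=z(\exp z-1)\ge0.$$

The local energy around a core is

$$E(s)=\sum_{i\in S_+\cap I_s}\psi(v(i))+\kappa|\nu|(I_s).$$

We use the elementary inequalities

$$|z|\le\psi(z)+1,\qquad \rho|z|\le\psi(z)+2\rho^2\quad(0<\rho\le\tfrac12). \tag{A1}$$

For the second, note that $|z|\ge2\rho$ implies $|\exp z-1|\ge1-\exp(-2\rho)\ge\rho$.

### The dual function between integers

Put $f_i=\omega_ie_i$, with $f_i=0$ on $G\setminus\{r\}$. The centred fourth difference of $u$ at $k$ equals $(f_{k-1}+4f_k+f_{k+1})/6$, which is $O(\kappa)$ by (8). Since $f_i\le Y$ for $i\ne r$, it follows that $|f_k|\le C\kappa$ whenever $k$ is at distance at least $2$ from $\{1,r,R\}$.

On $[k,k+1]$, the function $u$ differs from its cubic interpolant at $k-1,\dots,k+2$ by at most $C(|f_k|+|f_{k+1}|)$. Hence

$$|u(x)|\le C\kappa\quad\text{for }x\in[1,R]\text{ at distance at least }4\text{ from }\{1,r,R\}. \tag{A2}$$

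### Interpolation inequality

Let $J\subset(1,R)$ be an interval of length $\ell\ge\ell_0$ containing at least $\beta\ell/4$ points of $S_+$. By (D), this holds whenever all integers in $J$ are observed. Then, almost everywhere on $J$,

$$|v^{(j)}|\le C\Big(\ell^{3-j}|\nu|(J)+\ell^{-1-j}\sum_{i\in S_+\cap J}|v(i)|\Big),\qquad j=0,1,2,3. \tag{A3}$$

To prove this, let $Q$ be the cubic Taylor polynomial of $v$ at a noninteger point of $J$. Then $|(v-Q)^{(j)}|\le\ell^{3-j}|\nu|(J)$.

At half or more of the points of $S_+\cap J$, the value $|v(i)|$ is at most twice its average over that set. For large $R$, four of these points are mutually separated by at least $\beta\ell/32$. Lagrange interpolation at these four points bounds $Q$ and its derivatives as required.

### Local energy inequality

Consider an $s_0$-clear core and $\ell_0\le s<t\le s_0+D$. Put $d=t-s$ and $A=I_t\setminus I_s$. Let $1/\sigma$ be a positive integer such that $\ell=\sigma d\ge\ell_0$.

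Choose a smooth function $0\le\chi\le1$ that equals one on $I_s$, is supported in the interior of $I_t$, and satisfies $|\chi^{(j)}|\le Cd^{-j}$ for $j\le4$. Suppose that $|\tilde u-u|\le c_0\kappa/2$ and $\tilde u''''=-\sum_i g_i\delta_i$ in the interior of $I_t$. We claim that

$$\sum_i\chi(i)g_iv(i)+\frac{c_0\kappa}{2}|\nu|(I_s)\le C\sigma\Big(\kappa|\nu|(A)+\frac{\kappa}{\ell^4}\sum_{i\in S_+\cap A}|v(i)|\Big), \tag{A4}$$

with $C$ independent of $\sigma$.

Four integrations by parts give

$$\sum_i\chi(i)g_iv(i)+\int\chi\tilde u\,d\nu=-\sum_{j=1}^4\binom4j\int_A\tilde u\,\chi^{(j)}v^{(4-j)}\,dx.$$

By (8), the integral on the left is at least $\frac12c_0\kappa|\nu|(I_s)$. By (A2), $|\tilde u|\le C\kappa$ on $A$. Partitioning $A$ into half-open intervals of length $\ell$ and applying (A3) gives

$$\int_A|v^{(4-j)}|\,dx\le C\ell^j\Big(|\nu|(A)+\ell^{-4}\sum_{i\in S_+\cap A}|v(i)|\Big).$$

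Since $(\ell/d)^j\le\sigma$ for $j\ge1$, this proves (A4).

### Energy bound and proof of Lemma 1

We first show that, if $W\le R$, $s\ge\ell_0$ and the core is $s$-clear, then

$$E(s)\le C(s+W). \tag{A5}$$

Take $\tilde u=u$, so that $g_i=\omega_i(\mu_i-\tilde y_i)$. For $y\in\{0,\dots,Y\}$, comparing growth as $z\to\pm\infty$ shows that

$$(\exp z-y)(z-b)\ge c\,\psi(z-b)\,\mathbf 1\{y\ge1\}-C. \tag{A6}$$

By (6) and (7),

$$\sum_ig_iv(i)=-\sum_kp_k|\theta_k|-b\sum_ig_i\le CR.$$

Together with (A6) and (6), this bounds every local energy by $CR$.

Next apply (A4) with $\ell=\ell_0$, so that $\kappa/\ell^4\le1$. Use (A6) on the left and the first inequality of (A1) on the right. For a sufficiently small fixed $\sigma$ and $d=\ell_0/\sigma$, we obtain

$$E(s')\le\tfrac12E(s'+d)+C(s'+d+W),\qquad s\le s'\le s+D-d.$$

Iterating $N=\lfloor D/d\rfloor$ times gives $E(s)\le C2^{-N}R+C(s+W)$. Since $N\ge cR^{\gamma/4}/\ln R$, the first term tends to zero. This proves (A5).

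For Lemma 1, take $b=0$ and $J=I_{\ell_0}$. This interval has length between $2\ell_0$ and $4\ell_0$ and contains at least $\beta\ell_0$ points of $S_+$. Inserting (A5) into (A3) with $j=0,1$, and using $\ell_0^4\le C\kappa$, gives the assertion. ∎

### Proof of Lemma 2

Take $b=\ln a$. Then $g_iv(i)=a\psi(v(i))\ge0$ for every observed $i$, and all other $g_i$ vanish.

If $\ell\ge2\ell_0$, the second inequality of (A1) applies with $\rho=\kappa/\ell^4$. For $\ell_0\le s<s+d\le L$, inequality (A4) therefore gives

$$E(s)\le C\sigma\big(E(s+d)+\rho^2d\big).$$

Fix $\sigma$ so that $C\sigma\le2^{-8}$. Then

$$E(s)\le2^{-8}E(s+d)+C\kappa^2d^{-7}\qquad\text{whenever }\sigma d\ge2\ell_0.$$

Apply this with $s_j=(1-2^{-j-1})L$ and $d_j=2^{-j-2}L$, stopping at the first index $N$ for which $\sigma d_N<2\ell_0$. We have $2^{-N}\le C\ell_0/L$, and (A5) gives $E(L)\le CL$. Hence

$$E(L/2)\le C(\ell_0/L)^8L+C\kappa^2\sum_{j<N}2^{-8j}d_j^{-7}\le C\kappa^2L^{-7}.$$

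In particular, $|\nu|(I_{L/2})\le C\kappa L^{-7}$. Let $J$ be the right component of $I_{L/2}\setminus I_0$. Applying (A1) with $\rho=\kappa/L^4$ gives

$$\sum_{i\in S_+\cap J}|v(i)|\le C\kappa L^{-3}.$$

By (A3), $|v^{(j)}|\le C\kappa L^{-4-j}$ on $J$ for $j=0,\dots,3$. Taylor expansion from a noninteger point of $J$ to the centre $z$ now gives

$$|v(z)|\le C\sum_{j=0}^3\kappa L^{-4-j}(h'+L)^j+(h'+L)^3|\nu|(I_{L/2})\le C\kappa(h'+L)^3L^{-7}.\qquad∎$$
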